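# The Price of Arbitrarily Small Sensor Noise in Decentralized Disturbance Accommodation with Limited Plant Model Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Farokhi, Langbort and Johansson showed that a fully actuated network can accommodate disturbances within a constant factor of the optimal cost when each subcontroller is designed from its own subsystem and disturbance model. We show that this guarantee does not survive measurement noise, however small, and we find what replaces it. We keep their linear time-invariant controllers and unbounded plant parameters, and use the steady-state mean-square cost. Suppose that the plant graph has no sink and contains either two parallel paths of length two or an edge with self-loops at both ends. Without noise, the best competitive ratio is at most $1+1/\epsilon^2$, where $\epsilon$ is the least actuator gain. At every positive noise level, it is infinite for their class of disturbances. For a class $\mathcal D$ of fixed-order autoregressive models with modes in the closed unit disc, it is at least $(1+1/\epsilon^2)R(\mathcal D)$, and it tends to this value as the noise vanishes. Here $R(\mathcal D)$ is the worst-case loss of the best single linear predictor for white noise and all models in $\mathcal D$. It is finite exactly when the modes satisfy a Beurling–Carleson condition. It equals $4/3$ for drifting constant disturbances and grows exponentially with the order of drifting polynomial disturbances.

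## 1 Introduction

The subcontrollers of a large networked system are often designed by different parties, each of whom knows only one subsystem. Each designer usually also knows the local disturbance, such as a slowly varying load or the vibration of a machine, and rejects it with an integrator or a disturbance observer. Observers amplify sensor noise, and the network carries that noise to other subsystems. It is therefore natural to ask whether observers can safely be tuned from local models.

Langbort and Delvenne [1] measured the cost of limited model information by the competitive ratio, the worst-case ratio between the cost of a design and the optimal cost under full model information. For static feedback on fully actuated plants whose graph has no sink, the best ratio is $1+1/\epsilon^2$ [2]. Farokhi, Langbort and Johansson [3, 4], whose work is the closest to ours, added first-order disturbances with private models. On the same graphs, they proved that deadbeat feedback with a local deadbeat observer is optimal, with a ratio that does not depend on the disturbance models. They left higher-order disturbances for future work.

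These results assume exact state measurements. Later work obtained ratio one with adaptive controllers on compact parameter sets [5], and developed numerical methods for $H_\infty$ design with limited model information [6]. Tegling and Sandberg [7] showed that measurement noise limits the scalability of distributed integral control for known plants. We are not aware of an earlier bound on the best competitive ratio for disturbance accommodation with noisy measurements.

In this paper, we add white sensor noise of standard deviation $\sigma$ to the plants of [3] and allow disturbances of any fixed order. We describe a disturbance model by a polynomial $\delta$ in the delay operator, taken from a publicly known set $\mathcal D$. The answer is expressed through

$$
R(\mathcal D)=\inf_{\nu\in H_2,\ \nu(0)=1}\ \max\Big\{\|\nu\|^2,\ \sup_{\delta\in\mathcal D}\|\nu/\delta\|^2\Big\}. \tag{1}
$$

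Let $\rho^*(\sigma)$ be the best competitive ratio of linear time-invariant designs from local models, for the mean-square cost. We prove that

$$
\rho^*(0)\le 1+\frac1{\epsilon^2},\qquad
\inf_{\sigma>0}\rho^*(\sigma)=\lim_{\sigma\downarrow0}\rho^*(\sigma)=\Big(1+\frac1{\epsilon^2}\Big)R(\mathcal D).
$$

The second statement assumes that the modes lie in the closed unit disc, and that the plant graph has no sink and contains two parallel paths of length two or an edge with self-loops at both ends. Every sink-free graph with all self-loops qualifies.

The same filter $\nu$ appears for every $\delta$ in (1), although each designer knows its own $\delta$. The reason is that noise travelling along two parallel paths can cancel, and a competitive design must preserve this cancellation. Strongly coupled subsystems must therefore use nearly the same observer, whatever their disturbances are. On the same graphs, this makes the ratio infinite for the disturbance class of [3], and it makes the ratio of the deadbeat strategy infinite as soon as two disturbance models are possible.

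Common internal models are also necessary for synchronization [8], where they are imposed by the control objective. Problems of the form (1) belong to minimax robust prediction and estimation [9, 10]. Our finiteness criterion for (1) is the logarithmic integral condition from the theory of zero sets of smooth analytic functions [11, 12], and we borrow the outer function construction used there.

Section 2 formulates the problem. Section 3 bounds the optimal cost and constructs the designs that give our upper bounds. Section 4 proves the matching lower bounds. Section 5 evaluates $R(\mathcal D)$, Section 6 treats proportional-integral control, and Section 7 concludes.

### 1.1 Notation

The $i$th row of a matrix $A$ is $A_i$, its entries are $a_{ij}$, and $e_i$ is the $i$th unit vector. The Euclidean and Frobenius norms are written $|\cdot|$.

Signals and transfer matrices are power series $Z=\sum_{k\ge0}Z[k]\zeta^k$ in the delay $\zeta=z^{-1}$. We put $\|Z\|^2=\sum_k|Z[k]|^2\in[0,\infty]$. The set $\mathcal H$ consists of the real scalar series $\nu$ with $\nu[0]=1$ and $\|\nu\|<\infty$. By Fatou's lemma, the norm is lower semicontinuous under coefficientwise convergence. Hence the infimum in (1), which is over $\mathcal H$, is attained whenever it is finite.

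Graphs are directed and may have self-loops. A sink is a node with no edge to another node.

## 2 Mathematical Formulation

### 2.1 Plant Model

Fix a plant graph $G_{\mathcal P}$ on $n$ nodes, constants $\epsilon>0$ and $\sigma\ge0$, and an integer $m\ge1$. Fix also a nonempty set $\mathcal D$ of real polynomials

$$
\delta(\zeta)=\prod_{t=1}^m(1-d_t\zeta).
$$

We call $d_1,\dots,d_m\in\mathbb C$ the modes of $\delta$. The set $\mathcal D$ is *non-explosive* if all modes of all its members satisfy $|d_t|\le1$. In that case $|\delta|\le2^m$ on the unit circle.

A plant $P\in\mathcal P$ is a system

$$
x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad y(k)=x(k)+\sigma v(k),\qquad \Delta(\zeta)w=\eta,
$$

initially at rest. Here:

- $a_{ij}$ is an arbitrary real number if $j\to i$ is an edge of $G_{\mathcal P}$, and is zero otherwise;
- $B=\operatorname{diag}(b_i)$ with $|b_i|\ge\epsilon$;
- $\Delta=\operatorname{diag}(\delta_i)$ with $\delta_i\in\mathcal D$;
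- $\eta$ and $v$ are independent zero-mean white noises with identity covariance.

The matrices $A$ and $B$ range over the same sets as in [3]. The disturbance class of [3] is $\mathcal D_{\mathbb R}=\{1-d\zeta: d\in\mathbb R\}$. Throughout, we use the constants

$$
\gamma=1+\frac1{\epsilon^2},\qquad \lambda=\frac1{1+\epsilon^2},\qquad \tau=\frac\sigma\epsilon .
$$

They satisfy $\epsilon^2\lambda=1/\gamma$ and $\lambda^2+(1-\lambda)^2/\epsilon^2=\lambda$.

### 2.2 Controller Model

A controller is $u=Ky$, where $K$ is a proper real rational matrix and the controller starts at rest. Every subcontroller may use every measurement, so the control graph of [3] is complete. The designs in our upper bounds use only a subsystem's own measurement and those of its in-neighbors.

### 2.3 Control Design Methods

The model of subsystem $i$ is $(A_i,b_i,\delta_i)$. A *local design strategy* is a map $\Gamma$ from plants to controllers such that row $i$ of $\Gamma(P)$ depends only on the model of subsystem $i$. The data $G_{\mathcal P}$, $\epsilon$, $\sigma$ and $\mathcal D$ are public. We do not require $\Gamma$ to be continuous, and we do not bound the order of the controllers.

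### 2.4 Performance Metric

Since the noise is persistent, we use the cost

$$
J_P(K)=\lim_{k\to\infty}\mathbb E\big(|x(k)|^2+|u(k)+w(k)|^2\big),\qquad J_P^*=\inf_KJ_P(K).
$$

For $m=1$ and $\sigma=0$, this is the cost of [3] summed over the initial conditions $x_0=0$, $w_0=e_1,\dots,e_n$. In [3] the ratio is instead maximized over all $(x_0,w_0)$, which gives a larger noise-free constant than ours.

**Definition 2.1.** The competitive ratio of $\Gamma$ is $r_{\mathcal P}(\Gamma)=\sup_{P\in\mathcal P}J_P(\Gamma(P))/J_P^*$. Its infimum over local design strategies is $\rho^*(\sigma)$.

## 3 Preliminary Results

We describe a controller by its closed-loop response. Put

$$
M=I-\zeta A-\zeta BK,\qquad \Phi=M^{-1}.
$$

Every real rational $\Phi$ with $\Phi(0)=I$ comes from exactly one controller. Under a local strategy, row $i$ of $M$ depends only on the model of subsystem $i$.

The plant equations give $My=\zeta Bw+\sigma(I-\zeta A)v$. Hence $x=X\eta+\sigma Yv$, where

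$$
X=\zeta\Phi B\Delta^{-1},\qquad Y=\Phi(I-\zeta A)-I. \tag{2}
$$

Since $\zeta(u+w)=B^{-1}(I-\zeta A)x$, the cost is

$$
J_P(K)=\|LX\|^2+\sigma^2\|LY\|^2,\qquad L=\begin{bmatrix}I\\ B^{-1}(I-\zeta A)\end{bmatrix}. \tag{3}
$$

The choice $\Phi=\Delta$ shows that $J_P^*<\infty$.

### 3.1 Optimal Centralized Cost

Let $C=(I+B^2)^{-1/2}$, so that $B^{-2}\le\gamma C^2$. If $Z[0]=0$, then

$$
\|LZ\|^2=\sum_{k\ge1}\Big(|Z[k]|^2+\big|B^{-1}(Z[k]-AZ[k-1])\big|^2\Big). \tag{4}
$$

The scalar inequality $p^2+(p-q)^2/b^2\ge q^2/(1+b^2)$ shows that the $k$th term is at least $|CAZ[k-1]|^2$. In particular,

$$
J_P(K)\ge\|CAX\|^2+\sigma^2\|CAY\|^2. \tag{5}
$$

For constant matrices $Z$, define the norm $|Z|_A=(|Z|^2+|CAZ|^2)^{1/2}$. Put

$$
E_0=n+|B|_A^2,\qquad E=E_0+\sigma^2|A|_A^2 .
$$

**Lemma 3.1.** *Every plant satisfies $E_0\le J_P^*$. If $\mathcal D$ is non-explosive, then $E\le(1+(m+1)\tau)^2J_P^*$.*

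*Proof.* Fix a controller. Since $X[1]=B$, the first two terms of (4) give $E_0\le\|LX\|^2$.

Let $D$ be the coefficient of $\zeta$ in $\Delta^{-1}$. It is diagonal, and in the non-explosive case its entries have modulus at most $m$. By (2), $X[2]=(\Phi[1]+D)B$ and $Y[1]=\Phi[1]-A$. Thus

$$
A=X[2]B^{-1}-D-Y[1].
$$

Two consecutive terms of (4) give $|X[2]|_A\le\|LX\|$, and likewise $|Y[1]|_A\le\|LY\|$. Also $|D|_A\le m|B|_A/\epsilon\le m\|LX\|/\epsilon$. Therefore

$$
\sigma|A|_A\le\sigma\|LY\|+(m+1)\tau\|LX\|.
$$

The triangle inequality in $\mathbb R^2$ now gives $\sqrt E\le(1+(m+1)\tau)\sqrt{J_P(K)}$. ∎

### 3.2 Deadbeat Control Design Strategy

Suppose that $\Phi=\operatorname{diag}(\nu_i)$. The corresponding subcontroller is

$$
b_iu_i=-A_iy-\frac{1-\nu_i}{\zeta}\,p_i,\qquad p_i=y_i-\zeta A_iy-\zeta b_iu_i. \tag{6}
$$

This is deadbeat feedback together with a disturbance observer driven by the local residual $p_i$. We call $\nu_i$ the *filter* of subsystem $i$. The deadbeat strategy $\Gamma^\Delta$ uses $\nu_i=\delta_i$. For $m=1$, it is the strategy of [3, Definition 3.1].

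The following noise-free baseline adapts the arguments of [2, 3] to our cost.

**Theorem 3.2.** *Let $\sigma=0$. For every $\mathcal D$, we have $r_{\mathcal P}(\Gamma^\Delta)\le\gamma$. If $G_{\mathcal P}$ contains a path $h\to i\to\ell$ through distinct nodes, then $\rho^*(0)=\gamma$.*

*Proof.* The deadbeat cost is $n+|B|^2+|B^{-1}AB|^2\le\gamma E_0$, so Lemma 3.1 gives the first claim.

Let $\Gamma$ be local with finite ratio. Give all nodes the same disturbance model $\delta$, and give node $i$ the model $(re_h^T,\epsilon,\delta)$.

First take $A=re_ie_h^T+se_\ell e_i^T$ and $b_h=s$, with all other actuator gains equal to $\epsilon$. As $s\to\infty$, the deadbeat cost is $O(s^2)$. Since $X_{ih}[2]=-sM_{ih}[1]$, inequality (5) shows that $\Gamma$ costs at least $\lambda s^4M_{ih}[1]^2$. Hence $M_{ih}[1]=0$.

Now take $A=re_ie_h^T$ and $B=\epsilon I$. By (4), $\Gamma$ costs at least $r^2$, whereas $\Phi=\delta(I+\zeta\lambda A)$ costs $r^2/\gamma+O(1)$. Let $r\to\infty$. ∎

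### 3.3 Filtered Deadbeat Control Design Strategy

Besides $R(\mathcal D)$, we need the value obtained when the filter may depend on the model:

$$
R_{\rm loc}(\mathcal D)=\sup_{\delta\in\mathcal D}R(\{\delta\})\le R(\mathcal D).
$$

A graph has *unique two-step walks* if there is at most one walk of length two from $h$ to $\ell$ for all nodes $h,\ell$, equal or not. Put

$$
c=1+2^m\sqrt{2n},\qquad \omega(\sigma)=\big(1+c(\tau+\sqrt\tau)\big)^4 .
$$

Note that $\omega(\sigma)\to1$ as $\sigma\to0$.

**Theorem 3.3.** *Let $\sigma>0$ and let $\mathcal D$ be non-explosive.*

*(a) For every plant graph, $\rho^*(\sigma)\le\omega(\sigma)\gamma R(\mathcal D)$.*

*(b) If $G_{\mathcal P}$ has unique two-step walks, then $\rho^*(\sigma)\le\omega(\sigma)\gamma R_{\rm loc}(\mathcal D)$.*

*Proof.* In (a), put $R=R(\mathcal D)$ and let every $\bar\nu_i$ be the same minimizer of (1). In (b), put $R=R_{\rm loc}(\mathcal D)$ and let $\bar\nu_i$ attain $R(\{\delta_i\})$. We may assume $R<\infty$, and clearly $R\ge1$.

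Let $\kappa=1/(\epsilon\sqrt\tau)$. Designer $i$ uses (6) with the following filter.

1. If $a_{ii}\ne0$ and $|A_i|\le\kappa|b_i|$, take $\nu_i=\delta_i$.
2. Otherwise, if $\bar\nu_i$ is rational, take $\nu_i=\bar\nu_i$.
3. In the remaining case, take $\delta_i$ times a Taylor polynomial of $\bar\nu_i/\delta_i$, of degree so large that $|A_i|\,\|\nu_i-\bar\nu_i\|\le\kappa|b_i|$.

This strategy is local. Put $\phi_i=\nu_i/\delta_i$. In all three cases,

$$
\|\phi_i\|^2\le R,\qquad \|\nu_i-1\|\le2^m\sqrt R,\qquad |A_i|\,\|\nu_i-\bar\nu_i\|\le2^m\sqrt R\,\kappa|b_i|. \tag{7}
$$

*The disturbance term.* With $(\cdot,\cdot)$ denoting the $H_2$ inner product,

$$
\|LX\|^2=\sum_i\Big[\Big(1+b_i^2+\sum_\ell\frac{a_{\ell i}^2b_i^2}{b_\ell^2}\Big)\|\phi_i\|^2-2a_{ii}(\phi_i,\zeta\phi_i)\Big].
$$

If $|A_i|\le\kappa|b_i|$, then $a_{ii}=0$ or $\phi_i=1$, so the last term vanishes. Otherwise, let $q_i$ be the norm of row $i$ of $B^{-1}AB$. Then $q_i\ge\epsilon|A_i|/|b_i|>1/\sqrt\tau$, and so $|a_{ii}|\le q_i\le\sqrt\tau\,q_i^2$. It follows that

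$$
\|LX\|^2\le R\big(n+|B|^2+(1+2\sqrt\tau)|B^{-1}AB|^2\big)\le(1+\sqrt\tau)^2\gamma RE_0. \tag{8}
$$

*The noise term.* Let $\bar\Phi=\operatorname{diag}(\bar\nu_i)$ and write

$$
Y=-\zeta\bar\Phi A+BZ,\qquad Z=B^{-1}\big(\Phi-I-\zeta(\Phi-\bar\Phi)A\big).
$$

Each entry of $A\bar\Phi A$ equals the corresponding entry of $A^2$ times one of the $\bar\nu_i$. In (a) this holds because the $\bar\nu_i$ coincide. In (b) it holds because the entry is a sum with at most one nonzero term. Using also $|B^{-1}A|\le|B^{-1}AB|/\epsilon$, we get

$$
\begin{aligned}
\sigma\|L\bar\Phi A\|&\le\sigma\big(\|\bar\Phi A\|^2+\|B^{-1}A\bar\Phi A\|^2\big)^{1/2}+\sigma\|B^{-1}\bar\Phi A\|\\
&\le\sqrt{\gamma R}\,\big(\sigma|A|_A+\tau\sqrt{E_0}\big).
\end{aligned} \tag{9}
$$

By (7), each row of $\sigma Z$ has norm at most $2^m\sqrt R(\tau+\sqrt\tau)$. On the unit circle, $|LB|^2\le|B|^2+2n+2|B^{-1}AB|^2\le2\gamma E_0$. Parseval's identity gives

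$$
\sigma\|LBZ\|\le2^m\sqrt{2n}\,(\tau+\sqrt\tau)\sqrt{\gamma RE_0}. \tag{10}
$$

By (8)–(10), the square root of the cost is at most $(1+c(\tau+\sqrt\tau))\sqrt{\gamma RE}$. Since $c\ge m+1$, Lemma 3.1 completes the proof. ∎

## 4 Plant Graph Influence on Achievable Performance

We first show that the observer structure (6) is forced. The idea of making an unseen downstream gain large comes from [1] and [3, Lemma 4.2]. There it determines static gains, while here we need the whole transfer function.

**Lemma 4.1.** *Let $\sigma>0$, let $G_{\mathcal P}$ have no sink, and let $\Gamma$ be a local strategy with finite competitive ratio. Then, for every plant, $\Phi=\operatorname{diag}(\nu_i)$. The filter $\nu_i\in\mathcal H$ depends only on the model of subsystem $i$, and $\|\nu_i/\delta_i\|<\infty$.*

*Proof.* Fix a node $i$ and its model, which fixes the row $M_i$. Choose an edge $i\to\ell$ with $\ell\ne i$. For $s\ge\epsilon$, give node $\ell$ the model $(se_i^T,\epsilon,\delta_i)$, and give every node other than $i$ and $\ell$ the model $(0,s,\delta_i)$.

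As $s\to\infty$, the matrices $B$, $B^{-1}AB$, $A$ and $A^2$ are $O(s)$. The choice $\Phi=\delta_iI$ therefore gives $J_P^*=O(s^2)$. By (5), the cost of $\Gamma$ is at least $\lambda s^2(\|X_i\|^2+\sigma^2\|Y_i\|^2)$. Thus $\|X_i\|$ and $\|Y_i\|$ stay bounded.

Since $\zeta\Phi_iB=\delta_iX_i$, the norm $\|\Phi_{ii}\|$ stays bounded, and $\|\Phi_{ij}\|\to0$ for $j\ne i,\ell$. The identity

$$
Y_{ii}=(1-\zeta a_{ii})\Phi_{ii}-1-\zeta s\Phi_{i\ell}
$$

shows that $\|\Phi_{i\ell}\|\to0$ as well.

Suppose that $M_i$ has a nonzero off-diagonal entry. Let $k\ge1$ be the least integer such that $M_{ij}[k]\ne0$ for some $j\ne i$. From $M\Phi=I$ we get

$$
M_{ii}\Phi_{ij}=-\sum_{t\ne i}M_{it}\Phi_{tj}.
$$

Since $M[0]=\Phi[0]=I$, this gives $\Phi_{ij}[k]=-M_{ij}[k]$ for every $s$, a contradiction.

So $M$ is diagonal, and $\nu_i=1/M_{ii}$. Finiteness of the cost gives $\|\nu_i/\delta_i\|<\infty$, and hence $\nu_i\in\mathcal H$. ∎

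We also need filters that reject a non-explosive disturbance while hardly amplifying noise. For $0<\vartheta<1$, put $\psi(\zeta)=\delta(\zeta)/\delta(\vartheta\zeta)$. For $|p|\le1$,

$$
|1-\vartheta p|^2-\vartheta|1-p|^2=(1-\vartheta)(1-\vartheta|p|^2)\ge0.
$$

Applying this to each factor of $\delta$ gives

$$
\psi[0]=1,\qquad\|\psi/\delta\|<\infty,\qquad\|\psi\|^2\le\vartheta^{-m}. \tag{11}
$$

### 4.1 Plant Graphs with Parallel Walks

A *diamond* consists of four distinct nodes with edges $h\to i\to\ell$ and $h\to j\to\ell$. A *looped edge* is an edge $i\to\ell$ between distinct nodes that both have self-loops. For a looped edge we set $h=i$ and $j=\ell$, so that $h\to i\to\ell$ and $h\to j\to\ell$ are again two different walks.

The next lemma is the main step. It says that, as the coupling into node $i$ grows, its filter ceases to depend on its disturbance model.

**Lemma 4.2.** *Let $\sigma>0$, and let $G_{\mathcal P}$ have no sink and contain a diamond or a looped edge. Let $\Gamma$ be local with $\rho=r_{\mathcal P}(\Gamma)<\infty$. Fix $\beta\ge\epsilon$, and let $\nu_i^{\delta,r}$ be the filter that node $i$ uses for the model $(re_h^T,\beta,\delta)$.*

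*Then there are $\nu\in\mathcal H$ and a sequence $r\to\infty$ along which $\nu_i^{\delta,r}\to\nu$ coefficientwise for every $\delta\in\mathcal D$. Moreover,*

$$
\|\nu/\delta\|^2\le\frac\rho\gamma+\frac{9\rho\gamma\sigma^2\epsilon^2\|\delta\|^2}{\beta^2}\qquad\text{for all }\delta\in\mathcal D. \tag{12}
$$

*If $\mathcal D$ is non-explosive, then also $\|\nu\|^2\le\rho/\gamma$.*

*Proof.* For a diamond, put $\mathcal I=\{i,j\}$ and

$$
N=e_\ell(e_i-e_j)^T,\qquad A=r(e_i+e_j)e_h^T+sN,\qquad A'=A.
$$

For a looped edge, put $\mathcal I=\{i\}$ and

$$
N=e_\ell e_i^T,\qquad A=r(e_ie_i^T-e_\ell e_\ell^T)+sN,\qquad A'=A-\frac{r^2}{s}e_ie_\ell^T .
$$

Let $b_t=\beta$ for $t\in\mathcal I$, and $b_t=\epsilon$ otherwise. Each node $t\in\mathcal I$ has the row $re_h^T$, so its filter $\nu_t^{\delta,r}$ does not depend on $s$.

*Step 1: the optimal cost.* Fix $r>0$ and let $s\to\infty$. In both cases, $A^2$ does not depend on $s$, $(A')^2=0$, and $A-A'=O(1/s)$. Consequently $AA'$, $A'A$ and $AA'A$ are $O(1)$.

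Let $\chi$ be a real polynomial with $\chi[0]=1$ that is divisible by all of $\delta_1,\dots,\delta_n$. For $\Phi=\chi(I+\zeta\lambda A')$, formula (2) gives

$$
\begin{aligned}
X&=s\zeta^2\lambda NB\chi\Delta^{-1}+O(1),\\
(I-\zeta A)X&=-s\zeta^2(1-\lambda)NB\chi\Delta^{-1}+O(1),\\
Y&=-s\zeta(1-\lambda)\chi N+O(1),\\
(I-\zeta A)Y&=s\zeta\big(1-(2-\lambda)\chi\big)N+O(1).
\end{aligned}
$$

Since $b_\ell=\epsilon$ and $\|1-(2-\lambda)\chi\|\le3\|\chi\|$, we obtain

$$
\limsup_{s\to\infty}\frac{J_P^*}{s^2}\le\sum_{t\in\mathcal I}\Big(\lambda\beta^2\|\chi/\delta_t\|^2+9\gamma\sigma^2\|\chi\|^2\Big). \tag{13}
$$

The right-hand side does not depend on $r$.

*Step 2: each filter rejects its own disturbance.* Give all nodes the disturbance model $\delta$, and take $\chi=\delta$. Under $\Gamma$, the matrix $X$ is diagonal by Lemma 4.1. For $t\in\mathcal I$, entry $(\ell,t)$ of $B^{-1}(I-\zeta A)X$ therefore has norm $s\beta\|\nu_t^{\delta,r}/\delta\|/\epsilon$. Comparison with (13) gives, for every $r>0$,

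$$
\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\|\nu_t^{\delta,r}/\delta\|^2\le\frac\rho\gamma+\frac{9\rho\gamma\sigma^2\epsilon^2\|\delta\|^2}{\beta^2}. \tag{14}
$$

In particular, for each $\delta$, the norms $\|\nu_t^{\delta,r}\|$ are bounded in $r$.

*Step 3: the filters agree.* Give node $i$ the disturbance model $\delta$, give all other nodes $\delta'\in\mathcal D$, and take $\chi=\delta\delta'$. Under $\Gamma$, we have $AY=A(\Phi-I)-\zeta A\Phi A$, so

$$
(AY)_{\ell h}=a_{\ell h}(\nu_h-1)-\zeta sr\,(\nu_i^{\delta,r}-\nu_j).
$$

The first term is zero for a diamond, and equals $s(\nu_i^{\delta,r}-1)$ for a looped edge. By (5), (13) and (14), there is a constant $k_{\delta,\delta'}$, independent of $r$, such that

$$
\limsup_{s\to\infty}\|\nu_i^{\delta,r}-\nu_j\|\le k_{\delta,\delta'}/r. \tag{15}
$$

The filter $\nu_j$ does not depend on $\delta$. Applying (15) to the pairs $(\delta,\delta')$ and $(\delta',\delta')$ shows that

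$$
\|\nu_i^{\delta,r}-\nu_i^{\delta',r}\|\to0\qquad\text{as }r\to\infty.
$$

For a diamond, (15) with $\delta'=\delta$ also gives $\|\nu_i^{\delta,r}-\nu_j^{\delta,r}\|\to0$.

Fix $\delta'$, and choose a sequence $r\to\infty$ along which the bounded family $\nu_i^{\delta',r}$ converges coefficientwise to some $\nu\in\mathcal H$. Along this sequence, $\nu_t^{\delta,r}\to\nu$ coefficientwise for all $t\in\mathcal I$ and all $\delta\in\mathcal D$. Division by $\delta$ preserves coefficientwise convergence. Fatou's lemma and (14) therefore give (12).

*Step 4: the common filter has small noise gain.* Assume that $\mathcal D$ is non-explosive. Keep $B$, give all nodes one disturbance model $\delta$, and replace $A$ by

$$
A=re_ie_h^T+S,\qquad S=se_\ell e_i^T.
$$

Node $i$ still uses $\nu_i^{\delta,r}$. The filter $\nu_\ell$ does not depend on $r$, and its norm is bounded as $s\to\infty$. Indeed, at $r=0$ the cost of $\Gamma$ is at least $\sigma^2\|Y_{\ell i}\|^2=\sigma^2s^2\|\nu_\ell\|^2$, while $\Phi=\delta I$ costs $O(s^2)$.

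Now put $s=r^2$ and let $r\to\infty$. Under $\Gamma$, entry $(\ell,h)$ of $(I-\zeta A)Y$ equals $\zeta^2sr\,\nu_i^{\delta,r}$ for a diamond. For a looped edge, it has the additional term $-\zeta s(\nu_i^{\delta,r}+\nu_\ell-1)$. In both cases,

$$
\sqrt{J_P(\Gamma(P))}\ge\sigma r^3\|\nu_i^{\delta,r}\|/\epsilon-O(r^2).
$$

For comparison, take $\Phi=\psi(I+\zeta\lambda S)$ with $\psi$ as in (11). We have $AS=0$, $SA=r^3e_\ell e_h^T$ and $A^2=SA+O(r^2)$. Hence $\|LX\|=O(r^2)$ and

$$
Y=-\zeta^2\lambda\psi\,SA+O(r^2),\qquad (I-\zeta A)Y=\zeta^2(1-\lambda)\psi\,SA+O(r^2).
$$

It follows that $\sqrt{J_P^*}\le\sigma r^3\sqrt\lambda\,\|\psi\|+O(r^2)$. Therefore

$$
\limsup_{r\to\infty}\|\nu_i^{\delta,r}\|^2\le\rho\,\vartheta^{-m}/\gamma.
$$

Let $\vartheta\to1$ and apply Fatou's lemma. ∎

**Theorem 4.3.** *Let $G_{\mathcal P}$ have no sink and contain a diamond or a looped edge, and let $\mathcal D$ be non-explosive. Then, for every $\sigma>0$,*

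$$
\gamma R(\mathcal D)\le\rho^*(\sigma)\le\omega(\sigma)\,\gamma R(\mathcal D).
$$

*In particular, $\rho^*(\sigma)\to\gamma R(\mathcal D)$ as $\sigma\downarrow0$. The value $R(\mathcal D)=\infty$ is allowed.*

*Proof.* The upper bound is Theorem 3.3(a). If a local strategy has finite ratio $\rho$, substitute the filter $\nu$ of Lemma 4.2 into (1). Since $\|\delta\|^2\le4^m$, this gives

$$
R(\mathcal D)\le\frac\rho\gamma+\frac{9\cdot4^m\rho\gamma\sigma^2\epsilon^2}{\beta^2}.
$$

Let $\beta\to\infty$. ∎

The same lemma shows that the guarantee of [3] cannot be made robust to noise.

**Theorem 4.4.** *Let $G_{\mathcal P}$ have no sink and contain a diamond or a looped edge, and let $\sigma>0$.*

*(a) If $\mathcal D=\mathcal D_{\mathbb R}$, every local design strategy has infinite competitive ratio.*

*(b) If $\mathcal D$ has at least two elements, then $r_{\mathcal P}(\Gamma^\Delta)=\infty$.*

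*(c) If $\mathcal D=\{\delta\}$ is non-explosive, then $r_{\mathcal P}(\Gamma^\Delta)\ge\gamma\|\delta\|^2$.*

*Proof.* In (a), a finite ratio would give $\nu\in\mathcal H$ with $\|\nu/(1-d\zeta)\|<\infty$ for every $d>1$. The analytic function $\nu$ would then vanish on $(0,1)$, contradicting $\nu(0)=1$.

For $\Gamma^\Delta$, we have $\nu_i^{\delta,r}=\delta$. If its ratio is finite, Lemma 4.2 therefore gives $\delta=\nu$ for every $\delta\in\mathcal D$. This proves (b), and the last claim of that lemma proves (c). ∎

**Remark 4.1.** These theorems apply to the complete graph with self-loops for every $n\ge2$. They also apply to bidirectional chains with self-loops, and to bidirectional square grids with or without self-loops. As in [1–4], the lower bounds use the fact that the plant parameters have no known upper bound.

### 4.2 Plant Graphs without Parallel Walks

When two-step walks are unique, each designer can use its own disturbance model. Noise still has a price, because a centralized controller can recover a sensor error from the response of another subsystem. A *fork* consists of four distinct nodes with edges $h\to i\to\ell$ and $h\to j$.

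**Theorem 4.5.** *Let $G_{\mathcal P}$ have no sink, contain a fork, and have unique two-step walks. Let $\mathcal D$ be non-explosive. Then, for every $\sigma>0$,*

$$
\gamma R_{\rm loc}(\mathcal D)\le\rho^*(\sigma)\le\omega(\sigma)\,\gamma R_{\rm loc}(\mathcal D).
$$

*Proof.* The upper bound is Theorem 3.3(b). For the lower bound, let $\Gamma$ be local with finite ratio $\rho$, and fix $\delta\in\mathcal D$.

Consider the points of $\mathbb R^2$ that are componentwise at least $(\|\nu\|^2,\|\nu/\delta\|^2)$ for some $\nu\in\mathcal H$. They form a convex set that misses the open quadrant $(-\infty,R(\{\delta\}))^2$. By separation, there is $\alpha\in[0,1]$ such that

$$
\alpha\|\nu\|^2+(1-\alpha)\|\nu/\delta\|^2\ge R(\{\delta\}) \tag{16}
$$

whenever $\nu\in\mathcal H$ and $\|\nu/\delta\|<\infty$.

Give all nodes the disturbance model $\delta$. Put $b_i=\beta$, let all other actuator gains be $\epsilon$, and take

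$$
A=(re_i+qe_j)e_h^T+S,\qquad S=se_\ell e_i^T.
$$

By Lemma 4.1, entry $(\ell,i)$ of $(I-\zeta A)X$ and entry $(\ell,h)$ of $(I-\zeta A)Y$ give

$$
J_P(\Gamma(P))\ge\frac{s^2}{\epsilon^2}\big(\beta^2\|\nu_i/\delta\|^2+\sigma^2r^2\|\nu_i\|^2\big), \tag{17}
$$

where $\nu_i$ does not depend on $q$ or $s$.

For comparison, with $\psi$ as in (11), take

$$
\Phi=(I+\zeta\lambda S)\Big(\delta I+\frac rq(\psi-\delta)e_ie_j^T\Big).
$$

In $X$, $Y$, $(I-\zeta A)X$ and $(I-\zeta A)Y$, only row $\ell$ depends on $s$. As $s\to\infty$,

$$
X_\ell=\zeta s\lambda X_i+O(1),\qquad Y_\ell=\zeta s\big(\lambda Y_i+(\lambda-\delta)e_i^T\big)+O(1).
$$

As $q\to\infty$, we have $X_i\to\zeta\beta e_i^T$ and $Y_i\to(\delta-1)e_i^T-\zeta r\psi e_h^T$ in norm. The leading terms in column $i$ of $Y$ and of $(I-\zeta A)Y$ are those of Step 1 of Lemma 4.2, with $\chi=\delta$. Thus

$$
\limsup_{q\to\infty}\,\limsup_{s\to\infty}\frac{J_P^*}{s^2}\le\lambda\big(\beta^2+\sigma^2r^2\|\psi\|^2\big)+9\gamma\sigma^2\|\delta\|^2. \tag{18}
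$$

Choose $\sigma^2r^2=\alpha T$ and $\beta^2=\epsilon^2+(1-\alpha)T$. Combine (16)–(18), let $T\to\infty$, and then let $\vartheta\to1$. This gives $\rho\ge\gamma R(\{\delta\})$. Finally, take the supremum over $\delta$. ∎

**Remark 4.2.** Two directed cycles of length at least three that share exactly one node satisfy the assumptions of Theorem 4.5. Adding self-loops to all nodes changes the small-noise limit from $\gamma R_{\rm loc}(\mathcal D)$ to $\gamma R(\mathcal D)$. The next section shows that the first value is always finite, while the second need not be.

## 5 Disturbance Model Influence on Achievable Performance

For a nonnegative function $f$ on the unit circle, let

$$
\mathrm{GM}(f)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\,d\theta\Big).
$$

We use the following classical facts about Hardy spaces [13, Chapter 17].

- **(F1)** If $\nu\in\mathcal H$, then $\mathrm{GM}(|\nu|)\ge1$. By Jensen's inequality, $\frac1{2\pi}\int|\nu|^2f\,d\theta\ge\mathrm{GM}(f)$ whenever $\log f$ is integrable.
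- **(F2)** If $f$ is bounded and even and $\mathrm{GM}(f)>0$, there is an outer function $\nu\in\mathcal H$ with $|\nu|^2=f/\mathrm{GM}(f)$ almost everywhere.
- **(F3)** A non-explosive $\delta$ is outer, and $\mathrm{GM}(|\delta|)=1$. If $f\le|\delta|^2$ in (F2), then $\nu/\delta$ is outer and bounded, and $\|\nu/\delta\|^2\le1/\mathrm{GM}(f)$.

Let $\mathcal Z$ be the set of all modes of all members of $\mathcal D$, and put $g(\theta)=\operatorname{dist}(e^{\mathrm i\theta},\mathcal Z)$.

**Theorem 5.1.** *If $\mathcal D$ is non-explosive, then*

$$
\frac1{9\pi\,4^{m-1}\,\mathrm{GM}(g)}\le R(\mathcal D)\le\frac{4^m}{\mathrm{GM}(g)^{2m}},
$$

*where $1/0=\infty$. Hence, for the plant graphs of Theorem 4.3 and every $\sigma>0$, a local strategy with finite competitive ratio exists if and only if*

$$
\int_{-\pi}^{\pi}\log\operatorname{dist}(e^{\mathrm i\theta},\mathcal Z)\,d\theta>-\infty. \tag{19}
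$$

*Proof.* The modes of each $\delta$ are closed under conjugation. Thus $g$ is even, and $|\delta(e^{\mathrm i\theta})|=\prod_t|e^{\mathrm i\theta}-d_t|\ge g(\theta)^m$. Since $g\le2$, the upper bound follows from (F2) and (F3) with $f=g^{2m}$.

For the lower bound, assume $R(\mathcal D)<\infty$ and let $\nu$ attain it. Let $\mathcal Z'\subseteq\mathcal Z$ be finite and nonempty, with distance function $g'$. For each angle $\varphi$, choose a mode $d_\varphi\in\mathcal Z'$ nearest to $e^{\mathrm i\varphi}$, and a model $\delta_\varphi\in\mathcal D$ having that mode. These choices can be made piecewise constant.

If $|\varphi-\theta|\le g'(\theta)$, then $g'(\varphi)\le2g'(\theta)$, and so $|e^{\mathrm i\theta}-d_\varphi|\le3g'(\theta)$. It follows that $|\delta_\varphi(e^{\mathrm i\theta})|\le3\cdot2^{m-1}g'(\theta)$. Hence, whenever $g'(\theta)>0$,

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{|\delta_\varphi(e^{\mathrm i\theta})|^2}\ge\frac1{9\pi\,4^{m-1}g'(\theta)}.
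$$

Average the inequality $R(\mathcal D)\ge\|\nu/\delta_\varphi\|^2$ over $\varphi$. Tonelli's theorem and (F1) give the lower bound with $g'$ in place of $g$.

Now let $\mathcal Z'$ increase to a countable dense subset of $\mathcal Z$. Then $g'$ decreases to $g$, and monotone convergence proves the lower bound. The last claim follows from Theorem 4.3. ∎

**Remark 5.1.** Consider sinusoidal models $\delta=1-2\zeta\cos\varphi+\zeta^2$, with frequencies $\varphi$ in a set $\Omega$. Condition (19) says that the closure of $\mathcal Z$ has measure zero and that the lengths $l_k$ of its complementary arcs satisfy $\sum_kl_k\log(1/l_k)<\infty$. This is the Beurling–Carleson condition [11]. It holds for finite sets, for $\Omega=\{1/k:k\ge1\}$, and for the middle-thirds Cantor set. It fails for every interval of positive length, and also for the countable set $\{1/\log k:k\ge2\}$.

For several common classes, we can evaluate $R(\mathcal D)$ exactly or within a factor of two.

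**Theorem 5.2.**

*(a) $R(\{1-\zeta\})=4/3$, attained by $\nu=(1-\zeta)/(1-\zeta/2)$.*

*(b) For $0\le a\le1$, $R(\{1-d\zeta:-a\le d\le a\})=1+a^2$, attained by $\nu=1-a^2\zeta^2$.*

*(c) For non-explosive $\delta$, put $\mu(\delta)=\mathrm{GM}(\max\{1,|\delta|^2\})$. Then*

$$
\mu(\delta)/2\le R(\{\delta\})\le\mu(\delta)\le4^m.
$$

*Proof.* (a) The stated filter has $\|\nu\|^2=\|\nu/(1-\zeta)\|^2=4/3$. Conversely, on the unit circle,

$$
\tfrac23|1-\zeta|^2+\tfrac13=\tfrac43|1-\zeta/2|^2.
$$

So if $\phi=\nu/(1-\zeta)$ lies in $\mathcal H$, then $\frac23\|\nu\|^2+\frac13\|\phi\|^2=\frac43\|(1-\zeta/2)\phi\|^2\ge\frac43$.

(b) On the unit circle,

$$
\frac1{2|1-a\zeta|^2}+\frac1{2|1+a\zeta|^2}=\frac{1+a^2}{|1-a^2\zeta^2|^2}.
$$

The lower bound follows from (F1) and (F3). For the stated filter and $|d|<a$,

$$
\Big\|\frac{1-a^2\zeta^2}{1-d\zeta}\Big\|^2=1+d^2+\frac{(a^2-d^2)^2}{1-d^2}\le1+a^2.
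$$

For $d=\pm a$, the quotient is $1\pm a\zeta$, whose squared norm is $1+a^2$. The case $d=0$ bounds $\|\nu\|^2$.

(c) Put $f=\min\{1,|\delta|^2\}$. By (F3), $\mathrm{GM}(f)=1/\mu(\delta)$. The upper bound on $R(\{\delta\})$ follows from (F2) and (F3). Since $1+|\delta|^{-2}\ge1/f$, fact (F1) gives $\|\nu\|^2+\|\nu/\delta\|^2\ge\mu(\delta)$ for every $\nu\in\mathcal H$. This is the lower bound. Finally, $|\delta|\le2^m$ gives $\mu(\delta)\le4^m$. ∎

**Remark 5.2.** Drifting polynomial disturbances of degree $m-1$ have $\delta=(1-\zeta)^m$. Here $\mu(\delta)=\mu_1^m$, where $\mu_1=\mu(1-\zeta)\approx1.908$. With exact measurements, the best ratio is at most $\gamma$ for every $m$. With any positive noise level, it is at least $\gamma\mu_1^m/2$ on the graphs of Theorems 4.3 and 4.5, even though all designers know the disturbance model.

## 6 Proportional-Integral Control Design Strategy

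Let $\mathcal D=\{1-\zeta\}$, so that each disturbance is a random walk. For the filter $\nu=(1-\zeta)/(1-(1-k_I)\zeta)$, the controller (6) becomes

$$
u(k)=-B^{-1}Ay(k)-k_IB^{-1}\sum_{t=0}^ky(t).
$$

The proportional-integral deadbeat strategy of [3, Section 6] has $k_I=1$. On the graphs of Theorem 4.3, its ratio is at least $2\gamma$ for every $\sigma>0$, by Theorem 4.4(c). On those graphs, Theorems 4.3 and 5.2(a) show that no local strategy has a ratio below $\frac43\gamma$, whatever the order of its controllers.

The strategy of Theorem 3.3 approaches this bound as $\sigma\downarrow0$, and it is again proportional-integral. If the plant graph has no self-loops, it uses $k_I=1/2$ at every node. If self-loops are present, the nodes with $a_{ii}\ne0$ and $|A_i|\le|b_i|/\sqrt{\sigma\epsilon}$ keep $k_I=1$, and all others use $k_I=1/2$.

## 7 Conclusions

We determined the small-noise limit of the best competitive ratio for linear time-invariant disturbance accommodation from local models, for non-explosive disturbances on two classes of sink-free plant graphs. On these graphs, the separation into deadbeat feedback and a local observer found in [3] is necessary for a finite ratio. When the graph contains a diamond or a looped edge, strongly coupled observers must also approach a common filter. This raises the ratio to at least $\gamma R(\mathcal D)$ at every positive noise level, and makes it infinite for the disturbance class of [3].

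For a fixed $\sigma>0$, our bounds differ by the factor $\omega(\sigma)$. The exact value at fixed noise remains open, as do the remaining plant graphs, bounded plant parameters, and designers who share their models.
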